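\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\pmb{x}}
\newcommand{\by}{\pmb{y}}
\newcommand{\WNE}{\mathcal{W}_{NE}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[The pooled finite fuel game]{A short proof of the equilibrium theorem for the pooled finite fuel game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Guo, Tang and Xu on the Nash equilibrium of a finite fuel game with Brownian players, an even uniformly convex cost, and a pooled resource. The proof uses an explicit martingale multiplier for the fuel constraint and a pathwise construction of the reflected process. We also determine the reach of the theorem. Its hypothesis on the initial jump holds exactly when there are two players, and its value formula is false for three or more. Under the same hypothesis, the version for general resource networks gives the right equilibrium, but its value formula needs a correction.
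\end{abstract}

\maketitle

\section{Introduction}

In the finite fuel problem of Bene\v{s}, Shepp and Witsenhausen \cite{BSW}, a controller keeps a Brownian motion near the origin with a limited total amount of pushing. Guo, Tang and Xu \cite{GTX} turned this problem into a game. Each of $N$ players steers her own Brownian motion and pays for her distance from the mean position. The fuel may be pooled (game $\pmb{C_p}$), divided in advance (game $\pmb{C_d}$), or shared through a network (game $\pmb{C}$).

Their main equilibrium theorem, and the one they prove in detail, is \cite[Theorem 4.3]{GTX} for game $\pmb{C_p}$. It states that one initial jump, followed by reflection at a moving boundary, is a Nash equilibrium (NE), and it gives the game values in closed form. The cost is even and uniformly convex, and a hypothesis called \textbf{H3} requires the initial jump to land in the closure of the common waiting region. Theorems 5.1 and 6.1 of \cite{GTX} are the versions for $\pmb{C_d}$ and $\pmb{C}$.

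The original proof goes through a verification theorem. It checks a system of quasi-variational inequalities region by region, as well as the $\mathcal{C}^2$ regularity and joint convexity of the candidate values. The reflected process comes from an adaptation of the invariance principle of Kang and Williams \cite{KW}. The proof below needs none of these steps. Its only outside tools are It\^o's formula and elementary properties of Brownian motion.

\smallskip
\paragraph{\bf Main contributions.}
(i) We prove \cite[Theorem 4.3]{GTX} in full, under its hypothesis \textbf{H3} (Theorem \ref{thm:pool}). Optimality follows from the tangent line inequality for the running cost and from one identity, \eqref{eq:key}. We do not need the assumption of \cite{GTX} that the second derivative of the cost is monotone on $\R_+$. We also obtain the controlled process on the given probability space, rather than as a weak solution.

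(ii) That theorem is stated for $N$ players, but it is a theorem about two: in game $\pmb{C_p}$, \textbf{H3} holds if and only if $N=2$. The hypothesis cannot be removed. For $N\ge3$ and positive fuel, no admissible controls have the stated costs, even from a starting point in the common waiting region (Proposition \ref{prop:pool}).

(iii) The same proof settles the two other versions (Theorem \ref{thm:general}). For $\pmb{C_d}$, \textbf{H3} never holds. For $\pmb{C}$ under \textbf{H3}, the proposed policy is an NE, but the value formula of \cite[Theorem 6.1]{GTX} is false as stated. We give the correct one.

\smallskip
\paragraph{\bf Related work.}
The one-player free boundary and value function are not new. They are due to \cite{BSW} for quadratic cost; for convex costs see Karatzas \cite{K83} and Karatzas and Shreve \cite{KS}. We take the formulas from \cite{GTX} and prove everything we use about them. The game without a fuel constraint was studied by Guo and Xu \cite{GX}.

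Replacing dynamic programming by first-order conditions is also an established method. See Bank and Riedel \cite{BR}, and Dianetti \cite{D} for games. The closest precedents are Bank \cite{B} and Chiarolla, Ferrari and Riedel \cite{CFR}. They treat monotone controls with limited fuel, and obtain a multiplier from the Snell envelope of the gradient of the cost. Here the control acts in both directions, and we write down a martingale which serves as the multiplier, so that no stopping problem has to be solved. This martingale is of the kind introduced by Kennedy \cite{Ken}. Building a two-sided reflection from alternating one-sided ones is standard for fixed barriers; see Harrison \cite{Har}. We know of no other proof of the theorem of \cite{GTX}.

\smallskip
\paragraph{\bf Notations and organization.}
Bold letters are vectors or matrices. For a process $\zeta$ with $\zeta_{0-}=0$, we write $\check\zeta_t$ for its total variation on $[0,t]$, including the jump at time $0$. Section \ref{sec:setup} describes the game and Section \ref{sec:one} solves the one-player problem. Section \ref{sec:pool} completes the proof of the main theorem. Section \ref{sec:general} treats games $\pmb{C_d}$ and $\pmb{C}$, and Section \ref{sec:without} shows what fails without \textbf{H3}.

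\section{Problem Setup}\label{sec:setup}

\noindent{\bf Controlled dynamics.}
Let $N\ge2$, and let $\pmb{B}$ be a standard $N$-dimensional Brownian motion for a filtration satisfying the usual conditions. Player $i$ chooses an adapted c\`adl\`ag process $\xi^i$ of finite variation with $\xi^i_{0-}=0$. Her position is
\[
X^i_t=x^i+B^i_t+\xi^i_t .
\]
These are the dynamics under assumption \textbf{H1$'$} of \cite{GTX}.

\smallskip
\noindent{\bf Game objective.}
Fix $\alpha>0$. The cost of player $i$ is
\[
J^i(\bx,\by;\pmb{\xi})=\E\int_0^\infty e^{-\alpha t}\,h\Big(X^i_t-\frac1N\sum_{j=1}^N X^j_t\Big)dt .
\]
The following assumption is in force throughout. It is weaker than \textbf{H2$'$} of \cite{GTX}.
\begin{itemize}
\item[\textbf{H.}] The function $h\ge0$ is even and twice differentiable, and $0<k\le h''\le K$ for constants $k,K$.
\end{itemize}
In terms of
\[
\tilde x^i=x^i-\frac1{N-1}\sum_{j\ne i}x^j,\qquad H(z)=h\Big(\frac{N-1}{N}z\Big),
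\]
the running cost of player $i$ is $H(\tilde X^i_t)$.

\smallskip
\noindent{\bf Admissible control policies.}
There are $M$ resources with initial levels $\by\in\R_+^M$. Access to them is recorded by a matrix $\pmb{A}=(a_{ij})\in\{0,1\}^{N\times M}$ with no zero row or column. The fuel available to player $i$ and the total fuel are
\[
s_i(\by)=\sum_j a_{ij}y^j,\qquad s(\by)=\sum_j y^j .
\]
Each player draws on her resources in proportion to their levels:
\[
dY^j_t=-\sum_i\frac{a_{ij}Y^j_{t-}}{s_i(\pmb{Y}_{t-})}\,d\check\xi^i_t,\qquad \pmb{Y}_{0-}=\by .
\]
A player with no available fuel cannot act. The profile $\pmb{\xi}$ is \emph{admissible} if $\pmb{Y}$ stays in $\R^M_+$ and, for each $t$, almost surely no two players jump at time $t$. Summing over $j$ gives
\begin{equation}\label{eq:budget}
\sum_i\check\xi^i_\infty\le s(\by).
\end{equation}

\smallskip
\noindent{\bf Game formulation.}
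An admissible profile is an NE if no player can lower her cost by changing her own control while keeping the profile admissible. The costs at an NE are its \emph{game values}. Game $\pmb{C}$ has a general matrix $\pmb{A}$, game $\pmb{C_p}$ has $M=1$, and game $\pmb{C_d}$ has $\pmb{A}=\pmb{I_N}$.

\section{One-Player Solution: Skorokhod Problem and Verification}\label{sec:one}

Put $\sigma^2=N/(N-1)$ and $\beta=\sqrt{2\alpha}/\sigma$, and let $W$ be a standard Brownian motion for the given filtration. Fix $(z,y)\in\R\times\R_+$. In this section a \emph{control} is an adapted c\`adl\`ag process $\zeta$ with $\zeta_{0-}=0$ and $\check\zeta_\infty\le y$. Its position, remaining fuel and cost are
\[
Z_t=z+\sigma W_t+\zeta_t,\qquad Y_t=y-\check\zeta_t,\qquad J(\zeta)=\E\int_0^\infty e^{-\alpha t}H(Z_t)\,dt .
\]
Note that $|Z_t|\le |z|+y+\sigma|W_t|$.

\subsection{Free boundary}
The cost of never acting is
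\[
p(z)=\E\int_0^\infty e^{-\alpha t}H(z+\sigma W_t)\,dt=\frac{\beta}{2\alpha}\int_\R e^{-\beta|z-r|}H(r)\,dr .
\]
This function is even and convex, $p'$ has linear growth, and $p''=\beta^2(p-H/\alpha)$. In particular $p\in\mathcal{C}^3$ and $p''(0)>0$. The function $q=\beta H'/\alpha=\beta p'-p'''/\beta$ is odd and strictly increasing. Set
\[
\mu(b)=\beta^{-1}p''(b)\cosh\beta b-p'(b)\sinh\beta b,\qquad
\nu(b)=p'(b)\cosh\beta b-\beta^{-1}p''(b)\sinh\beta b .
\]
Then
\begin{equation}\label{eq:munu}
\mu'(b)=-q(b)\cosh\beta b,\qquad \nu'(b)=q(b)\sinh\beta b,\qquad \mu(0)>0=\nu(0).
\end{equation}
So on $(0,\infty)$ the function $\nu$ is positive, while $\mu$ decreases strictly to $-\infty$ and has a unique zero $x_0$. Define $f$ on $(0,x_0]$ by
\begin{equation}\label{eq:f}
f'=\frac{\mu'}{\beta\nu},\qquad f(x_0)=0 .
\end{equation}
Since $-f'\ge\beta^{-1}(\log\nu)'>0$ and $\nu(0)=0$, we have $f(0+)=\infty$. Hence $g=f^{-1}$ is defined on $\R_+$ and decreases strictly from $x_0$ to $0$. Finally, let
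\[
w(z,b)=p(z)-\beta^{-1}\mu(b)\cosh\beta z,\qquad \lambda(z,b)=\nu(b)\cosh\beta z .
\]
Here $w$ will be the value when the barriers stand at $\pm b$, and $\lambda$ the price of a unit of fuel.

\begin{lemma}\label{lem:key}
For all real $z$ and $b$,
\begin{equation}\label{eq:key}
\lambda(z,b)-w_z(z,b)=\int_z^b q(r)\sinh\beta(r-z)\,dr .
\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] $|w_z(z,b)|\le\lambda(z,b)$ for $|z|\le b$, and $w_z=\pm\lambda$ at $z=\pm b$;
\item[(ii)] if $b\ge x_0$, then $|p'(z)|\le\nu(b)\cosh\beta z+\mu(b)\sinh\beta z$ for all $z$, with equality at $z=b$.
\end{enumerate}
\end{lemma}

\begin{proof}
The left side of \eqref{eq:key} is $\nu(b)\cosh\beta z+\mu(b)\sinh\beta z-p'(z)$. It vanishes at $b=z$, and by \eqref{eq:munu} its derivative in $b$ is $q(b)\sinh\beta(b-z)$. This proves \eqref{eq:key}.

If $|z|\le b$, the integral is nonnegative, because the integrand at a negative $r\in[z,b]$ is outweighed by the integrand at $-r$. Applying this to $z$ and $-z$ gives (i). The integral is also nonnegative whenever $z,b\ge0$, which gives (ii) for $z\ge0$. Since $\mu(b)\le0$ for $b\ge x_0$, replacing such a $z$ by $-z$ cannot decrease the right side of (ii).
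\end{proof}

\subsection{Skorokhod problem}
Let
\[
D=\{(z,y)\in\R\times\R_+:\ |z|\le g(y)\ \text{ or }\ y=0\}.
\]
Given $(z,y)$, let $\theta$ be the least number in $[0,y]$ for which
\[
(\hat z,\hat y):=(z-\theta\sgn z,\ y-\theta)\in D .
\]
Then $\theta\le|z|$, and by continuity of $g$,
\begin{equation}\label{eq:jump}
\theta>0\quad\Longrightarrow\quad \sgn\hat z=\sgn z\ \text{ and }\ |\hat z|\ge g(\hat y).
\end{equation}
The candidate value, which is even in $z$, is
\begin{equation}\label{eq:u}
u(z,y)=w\big(\hat z,g(\hat y)\big).
\end{equation}
In the notation of \cite{GTX}, $p=p_N$, $f=f_N$, $-\beta^{-1}\mu\circ g=A_N$, and $u(\tilde x^i,y)=u^i(\bx,y)$.\footnote{A positive amount of fuel is exhausted by the jump exactly when $y\le|z|-x_0$. In the sets $E^+_{i,1}$ and $E^+_{i,2}$ of \cite{GTX} this threshold is misprinted as $\tilde x^i+x_0$. We read $\tilde x^i-x_0$, in agreement with the mirror set $E^-_{i,1}$ there.}

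\begin{definition}\label{def:refl}
A control is \emph{reflecting} if $(Z_0,Y_0)=(\hat z,\hat y)$ and, after time $0$, it is continuous, keeps $(Z,Y)$ in $D$, acts only when $|Z|=g(Y)$, and satisfies $d\zeta=-\sgn(Z)\,d\check\zeta$.
\end{definition}

\begin{lemma}\label{lem:exist}
There is a reflecting control adapted to $W$.
\end{lemma}

\begin{proof}
After making the initial jump, we may assume $y>0$ and $|z|\le g(y)$. The map $G(\ell)=\ell+g(y-\ell)$ is an increasing homeomorphism from $[0,y]$ onto $[g(y),y+x_0]$. Push downward by the cumulative amount
\[
\ell_t=G^{-1}\Big(\big[g(y)\vee\max_{r\le t}(z+\sigma W_r)\big]\wedge(y+x_0)\Big).
\]
This keeps $Z\le g(Y)$ while fuel remains, and acts only when $Z=g(Y)$. Follow this rule until $Y=0$ or $Z=-g(Y)$. In the first case stop acting. In the second, restart from the current state with the mirror rule, and continue alternately.

In each completed stage after the first that leaves some fuel, $Z$ crosses the interval $(-g(y),g(y))$. No control acts inside this interval, since $g(Y)\ge g(y)$. So $\sigma W$ oscillates by at least $2g(y)$ during the stage. By uniform continuity of $W$, only finitely many stages occur in bounded time.
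\end{proof}

\subsection{Verification}
From now on in this section, $(Z,Y)$ is the state under a reflecting control $\zeta^*$, and $b_t=g(Y_t)$.

\begin{lemma}\label{lem:mart}
The following are continuous martingales, square integrable at each time:
\[
e^{-\alpha t}w(Z_t,b_t)+\int_0^t e^{-\alpha r}H(Z_r)\,dr,\quad
e^{-\alpha t}w_z(Z_t,b_t)+\int_0^t e^{-\alpha r}H'(Z_r)\,dr,\quad
e^{-\alpha t}\lambda(Z_t,b_t).
\]
\end{lemma}

\begin{proof}
For $\Phi=w,w_z,\lambda$, the function $\alpha\Phi-\frac{\sigma^2}{2}\Phi_{zz}$ equals $H,H',0$ respectively. The process $b$ is continuous and nondecreasing, takes values in $[g(y),x_0]$, and grows only when $|Z|=b$. After time $0$,
\[
dZ=\sigma\,dW+\sgn(Z)f'(b)\,db .
\]
Each $\Phi$ is even or odd in $z$. So the $db$ term in It\^o's formula vanishes provided that
\[
\Phi_b+f'(b)\Phi_z=0\quad\text{at } z=b .
\]
For $\Phi=w$, Lemma \ref{lem:key}(i) turns the left side into $(f'\nu-\mu'/\beta)\cosh\beta b$, which is zero by \eqref{eq:f}. For $\Phi=\lambda$, it is $\nu'\cosh\beta b+\mu'\sinh\beta b$, which is zero by \eqref{eq:munu}. The case $\Phi=w_z$ follows from that of $\lambda$, because both partial derivatives of the integral in \eqref{eq:key} vanish at $z=b$. Lastly, the $dW$ integrands are bounded by a constant times $e^{\beta\sigma|W_t|}$.
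\end{proof}

\begin{theorem}\label{thm:one}
A reflecting control $\zeta^*$ has cost $u(z,y)$, and every other control has a strictly larger cost.
\end{theorem}

\begin{proof}
{\bf Step 1: the cost.} While $Y_t>0$ we have $|Z_t|\le x_0$, and afterwards $\mu(b_t)=0$. Hence $w(Z_t,b_t)-p(Z_t)$ and $w_z(Z_t,b_t)-p'(Z_t)$ are bounded. It follows that $e^{-\alpha t}w(Z_t,b_t)$ and
\[
P_t:=e^{-\alpha t}w_z(Z_t,b_t)
\]
tend to $0$ in $L^1$. The first martingale of Lemma \ref{lem:mart} now gives $J(\zeta^*)=w(Z_0,b_0)=u(z,y)$.

\smallskip
{\bf Step 2: the multiplier.} We exhibit a continuous martingale $\Lambda$, square integrable at each time, such that
\begin{equation}\label{eq:KT}
|P|\le\Lambda,\qquad P\,d\zeta^*+\Lambda\,d\check\zeta^*=0\ \text{ on }[0,\infty),\qquad \lim_{T\to\infty}\E[\Lambda_TY_T]=0 .
\end{equation}

If $|\hat z|\le x_0$, take $\Lambda_t=e^{-\alpha t}\lambda(Z_t,b_t)$. The inequality is Lemma \ref{lem:key}(i) while $Y_t>0$, and Lemma \ref{lem:key}(ii) with $b=x_0$ afterwards. Every push points toward the origin and occurs at a time when $|Z_t|=b_t$; for the initial jump this follows from \eqref{eq:jump}. At such times $P_t=\sgn(Z_t)\Lambda_t$, which gives the second property. The third holds because $\lambda(Z_T,b_T)Y_T$ is bounded uniformly in $T$.

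If $|\hat z|>x_0$, assume by symmetry that $\hat z>x_0$. Then $Y\equiv0$, $Z_t=\hat z+\sigma W_t$ and $P_t=e^{-\alpha t}p'(Z_t)$. Take
\[
\Lambda_t=e^{-\alpha t}\big(\nu(\hat z)\cosh\beta Z_t+\mu(\hat z)\sinh\beta Z_t\big),
\]
a linear combination of two exponential martingales. Lemma \ref{lem:key}(ii) gives $|P|\le\Lambda$ and $P_0=\Lambda_0$. The only push is downward at time $0$, so \eqref{eq:KT} holds.

\smallskip
{\bf Step 3: optimality.} Let $\zeta$ be any control. Integrate $P_T\zeta_T$ and $\Lambda_T(y-\check\zeta_T)$ by parts, using the second martingale of Lemma \ref{lem:mart}. The stochastic integrals have mean zero, since $\zeta$ and $\check\zeta$ are bounded. This gives
\[
\Lambda_0y+\E\int_0^T e^{-\alpha t}H'(Z_t)\zeta_t\,dt
=\E\int_{[0,T]}\big(P\,d\zeta+\Lambda\,d\check\zeta\big)+\E\big[\Lambda_T(y-\check\zeta_T)\big]-\E[P_T\zeta_T].
\]
Let $T\to\infty$. The last term tends to $0$ by Step 1. By \eqref{eq:KT}, the other two terms on the right are nonnegative, and they tend to $0$ when $\zeta=\zeta^*$. Together with the convexity of $H$, this yields
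\[
J(\zeta)-J(\zeta^*)\ \ge\ \E\int_0^\infty e^{-\alpha t}H'(Z_t)(\zeta_t-\zeta^*_t)\,dt\ \ge\ 0 .
\]
As $H$ is strictly convex and controls are right-continuous, the first inequality is strict unless $\zeta$ and $\zeta^*$ are indistinguishable.
\end{proof}

\section{Nash Equilibrium for Game $\pmb{C_p}$}\label{sec:pool}

\subsection{Regions and controlled dynamics}
We recall the construction of \cite{GTX}, allowing a general matrix $\pmb{A}$ for later use. In game $\pmb{C_p}$ one has simply $s_i(\by)=s(\by)=y$. Let
\begin{align*}
E_i&=\{(\bx,\by):\ \by\in(0,\infty)^M,\ |\tilde x^i|\ge g(s_i(\by))\},\\
\WNE&=\{(\bx,\by):\ |\tilde x^i|<g(s_i(\by))\text{ for all }i\}\cup\{\by=0\}.
\end{align*}
Let $Q_1,\dots,Q_N$ be sets covering $\R^N\times\R^M_+$. In \cite{GTX} they are also convex, with $Q_i\cap Q_j=E_i\cap E_j\cap\partial\WNE$ for $i\ne j$, but our proofs do not need this. The action region of player $i$ is $\mathcal{A}_i=E_i\cap Q_i$. Let $\mathcal{W}_{-i}$ be the complement of $\bigcup_{j\ne i}\mathcal{A}_j$; it contains $\WNE$.

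Let $\Pi_i(\bx,\by)$ be the state reached when player $i$ alone makes the jump $(z,y)\mapsto(\hat z,\hat y)$ of Section \ref{sec:one}, with $z=\tilde x^i$ and $y=s_i(\by)$. The remaining hypothesis of \cite{GTX} is the following.
\begin{itemize}
\item[\textbf{H3.}] $\Pi_i(\mathcal{A}_i)\subset\overline{\WNE}$ for every $i$.
\end{itemize}
The game values proposed there are given by
\begin{equation}\label{eq:v}
v^i(\bx,\by)=u\big(\tilde x^i,s_i(\by)\big)\ \text{ on }\overline{\mathcal{W}_{-i}},\qquad
v^i=v^i\circ\Pi_j\ \text{ on }\mathcal{A}_j,\ j\ne i .
\end{equation}
The proposed equilibrium is a profile of the following kind.

\begin{definition}\label{def:policy}
A \emph{reflection policy} is an admissible profile with two properties.
\begin{enumerate}
\item[(a)] If $(\bx,\by)\in\overline{\WNE}$, nobody jumps at time $0$. Otherwise one player $i$ with $(\bx,\by)\in\mathcal{A}_i$ moves the state to $\Pi_i(\bx,\by)$.
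\item[(b)] After time $0$ the controls are continuous and the state stays in $\overline{\WNE}$. Each player $i$ acts only when $|\tilde X^i|=g(s_i(\pmb{Y}))$, and $d\xi^i=-\sgn(\tilde X^i)\,d\check\xi^i$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:two}
For any matrix $\pmb{A}$, \textbf{H3} implies $N=2$.
\end{lemma}

\begin{proof}
Suppose $N\ge3$. Fix $\bx$ with distinct coordinates and all $\tilde x^i\ne0$. Put $R=\max_i|\tilde x^i|$ and $\by=(n,\dots,n)$. For large $n$ this state lies in every $E_i$, hence in some $\mathcal{A}_i$. The jump $\Pi_i$ uses at most $R$ units of fuel. By \textbf{H3}, all relative positions after the jump are at most $g(n-R)$ in absolute value.

Two players $j,l$ have not moved, so the difference $\tilde x^j-\tilde x^l=\frac{N}{N-1}(x^j-x^l)$ is unchanged. Therefore $\min_{j\ne l}|x^j-x^l|\le2g(n-R)$, which is false for large $n$.
\end{proof}

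\subsection{NE for the game}
Under any admissible profile, $\tilde X^i=\tilde x^i+\sigma W^i+\zeta^i$, where $W^i$ is a standard Brownian motion and $\zeta^i=\xi^i-\frac1{N-1}\sum_{j\ne i}\xi^j$. By \eqref{eq:budget},
\begin{equation}\label{eq:var}
\check\zeta^i_\infty\le\check\xi^i_\infty+\frac1{N-1}\sum_{j\ne i}\check\xi^j_\infty\le s(\by).
\end{equation}
So Theorem \ref{thm:one} applies. For all $N$ and $\pmb{A}$, it gives
\begin{equation}\label{eq:lower}
J^i(\bx,\by;\pmb{\xi})\ge u\big(\tilde x^i,s(\by)\big),
\end{equation}
with equality if and only if $\zeta^i$ is the reflecting control from $(\tilde x^i,s(\by))$.

\begin{theorem}[{\cite[Theorem 4.3]{GTX}}]\label{thm:pool}
Assume \textbf{H} and \textbf{H3} in game $\pmb{C_p}$. From every initial state there is a reflection policy adapted to $\pmb{B}$. Every reflection policy $\pmb{\xi}^*$ is an NE, and $J^i(\bx,y;\pmb{\xi}^*)=v^i(\bx,y)$ for each $i$.
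\end{theorem}

\begin{proof}
By Lemma \ref{lem:two}, $N=2$. Put $z=x^1-x^2=\tilde x^1=-\tilde x^2$. Then $\overline{\WNE}=\{(z,y)\in D\}$, and both $\Pi_1$ and $\Pi_2$ send $(z,y)$ to $(\hat z,\hat y)$.

Take $\zeta^*$ from Lemma \ref{lem:exist}, with $W=W^1$. One of the profiles $(\zeta^*,0)$ and $(0,-\zeta^*)$ gives the initial jump, if there is one, to the right player. That profile is a reflection policy.

Under any reflection policy, both players push $X^1-X^2$ toward $0$. So $\zeta^1=\xi^1-\xi^2$ has variation $\check\xi^1+\check\xi^2$ and is reflecting, and the same is true of $\zeta^2=-\zeta^1$. Both players thus attain the bound \eqref{eq:lower}, which holds for all admissible profiles. Hence the policy is an NE with common value $u(z,y)$.

This value is $v^i$ on $\overline{\mathcal{W}_{-i}}$ by definition. On $\mathcal{A}_j$, $j\ne i$, the map $\Pi_j$ leads into $\overline{\mathcal{W}_{-i}}$, so $v^i=u(\hat z,\hat y)=u(z,y)$ there too.
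\end{proof}

The first paragraph of the proof also shows that \textbf{H3} always holds in game $\pmb{C_p}$ with $N=2$. Since \eqref{eq:lower} covers all admissible profiles, a deviation is unprofitable even if the other player reacts to it. The theorem therefore holds for feedback deviations as well.

\section{Nash Equilibrium for Games $\pmb{C_d}$ and $\pmb{C}$}\label{sec:general}

We shall use the following consequence of \eqref{eq:munu}: as $y\uparrow\infty$,
\begin{equation}\label{eq:mono}
u(0,y)=p(0)-\beta^{-1}\mu(g(y))\quad\text{decreases strictly to}\quad p(0)-\beta^{-2}p''(0)=H(0)/\alpha .
\end{equation}

\begin{theorem}\label{thm:general}
Assume \textbf{H} and \textbf{H3} in game $\pmb{C}$.
\begin{enumerate}
\item[(i)] There are two players, and at least one has access to every resource. In particular, \textbf{H3} never holds in game $\pmb{C_d}$.
\item[(ii)] A reflection policy exists from every state at which Definition \ref{def:policy}(a) makes sense, that is, from every state in $\overline{\WNE}\cup\mathcal{A}_1\cup\mathcal{A}_2$. Every reflection policy is an NE, with game values $u(\tilde x^i,s(\by))$.
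\item[(iii)] These values agree with \eqref{eq:v} at all such states if and only if every entry of $\pmb{A}$ is $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Lemma \ref{lem:two} gives $N=2$; put $z=x^1-x^2$. A state with $\by=(1,\dots,1)$ and $|z|>x_0+M$ lies in some $\mathcal{A}_i$. After the jump $\Pi_i$ the players are still more than $x_0$ apart, so \textbf{H3} forces all resources to be empty. Thus player $i$ has access to all of them. Say $i=1$.

(ii) Since $g(s_1)=g(s)\le g(s_2)$, we have $\overline{\WNE}=\{(z,s(\by))\in D\}$. Suppose player $2$ lacks some resource. By \eqref{eq:jump}, $\Pi_2$ sends $E_2$ to states with $|z|\ge g(s_2)>g(s)$ and $s>0$, so \textbf{H3} forces $\mathcal{A}_2=\emptyset$. Hence the initial jump is always made by a player with full access.

Assign the whole control of Lemma \ref{lem:exist}, with fuel $s(\by)$, to that player, or to player $1$ if there is no jump. As in Theorem \ref{thm:pool}, this gives a reflection policy; all resources fall in the same proportion.

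Under any reflection policy, a push after time $0$ occurs where $|z|=g(s_i)\in[g(s),x_0]$ and $(z,s)\in D$, hence where $|z|=g(s)$. So $\xi^1-\xi^2$ is reflecting from $(z,s(\by))$, and both players attain the bound \eqref{eq:lower}.

(iii) If all entries are $1$, then $s_1=s_2=s$, and the last paragraph of the proof of Theorem \ref{thm:pool} applies. Otherwise take $\bx=0$ and $\by=(1,\dots,1)$. This state is in $\WNE$, and $v^2=u(0,s_2(\by))>u(0,s(\by))$ by \eqref{eq:mono}.
\end{proof}

\begin{example}
The disagreement in (iii) does occur. Take
\[
\pmb{A}=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad Q_1=\{y^1>0\},\qquad Q_2=\{y^1=0\}.
\]
The sets $Q_i$ are convex and cover the state space, and both $Q_1\cap Q_2$ and $E_2\cap\overline{\WNE}$ are empty. Moreover $\mathcal{A}_2=\emptyset$ and $\Pi_1$ maps into $\overline{\WNE}$, so \textbf{H3} holds. With $h(x)=x^2$, all hypotheses of \cite[Theorem 6.1]{GTX} are met. Yet $v^1\ne v^2$ at $\bx=0$, $\by=(1,1)$, whereas $J^1=J^2$ under every profile.
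\end{example}

\section{Games $\pmb{C_p}$ and $\pmb{C_d}$ Without \textbf{H3}}\label{sec:without}

Hypothesis \textbf{H3} concerns only the initial jump. One might therefore hope that the values $v^i=u(\tilde x^i,s_i(\by))$ remain correct for all $N$ when the game starts in $\WNE$. They do not. The next two results concern all admissible profiles, so they are independent of the notion of equilibrium.

\begin{proposition}\label{prop:pool}
Assume \textbf{H} in game $\pmb{C_p}$, with $N\ge3$ and $y>0$. Under any admissible profile, $J^i=u(\tilde x^i,y)$ for at most one player $i$.
\end{proposition}

\begin{proof}
If $J^i=u(\tilde x^i,y)$, then $\zeta^i$ is reflecting, by the equality case of \eqref{eq:lower}. On the event $\{\check\zeta^i_\infty<y\}$ we would have $|\tilde x^i+\sigma W^i_t|\le x_0+y$ for all $t$. Hence $\check\zeta^i_\infty=y$ almost surely. By \eqref{eq:var} and \eqref{eq:budget},
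\[
y\le\check\xi^i_\infty+\frac1{N-1}\sum_{j\ne i}\check\xi^j_\infty\le y-\frac{N-2}{N-1}\sum_{j\ne i}\check\xi^j_\infty .
\]
So player $i$ spends all the fuel herself. This cannot be true of two players.
\end{proof}

\begin{proposition}
Assume \textbf{H} in game $\pmb{C_d}$, with $N\ge2$, $\bx=0$ and $\by=(n,\dots,n,1)$. For large $n$, no admissible profile has $J^i=u(0,y^i)$ for all $i$.
\end{proposition}

\begin{proof}
Since $\sum_i\tilde X^i_t=0$, assumption \textbf{H} and the Cauchy--Schwarz inequality give
\[
H(\tilde X^N_t)-H(0)\le\frac{(N-1)K}{k}\sum_{i<N}\big(H(\tilde X^i_t)-H(0)\big).
\]
A profile with the stated costs would therefore satisfy
\[
u(0,1)-\frac{H(0)}{\alpha}\le\frac{(N-1)^2K}{k}\Big(u(0,n)-\frac{H(0)}{\alpha}\Big).
\]
By \eqref{eq:mono}, the left side is positive and the right side tends to $0$ as $n\to\infty$.
\end{proof}

These propositions refute the formulas, not the existence of equilibria. We do not determine the equilibria of the games in which \textbf{H3} fails.

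\begin{thebibliography}{99}

\bibitem{B} P.~Bank. Optimal control under a dynamic fuel constraint. \emph{SIAM J. Control Optim.}, 44:1529--1541, 2005.

\bibitem{BR} P.~Bank and F.~Riedel. Optimal consumption choice with intertemporal substitution. \emph{Ann. Appl. Probab.}, 11:750--788, 2001.

\bibitem{BSW} V.~E. Bene\v{s}, L.~A. Shepp, and H.~S. Witsenhausen. Some solvable stochastic control problems. \emph{Stochastics}, 4:39--83, 1980.

\bibitem{CFR} M.~B. Chiarolla, G.~Ferrari, and F.~Riedel. Generalized Kuhn--Tucker conditions for $N$-firm stochastic irreversible investment under limited resources. \emph{SIAM J. Control Optim.}, 51:3863--3885, 2013. arXiv:1203.3757.

\bibitem{D} J.~Dianetti. Linear-quadratic-singular stochastic differential games and applications. arXiv:2304.09033, 2023.

\bibitem{GTX} X.~Guo, W.~Tang, and R.~Xu. A class of stochastic games and moving free boundary problems. \emph{SIAM J. Control Optim.}, 60:758--785, 2022. arXiv:1809.03459. Statements and numbering refer to the arXiv version containing hypothesis \textbf{H3}.

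\bibitem{GX} X.~Guo and R.~Xu. Stochastic games for fuel follower problem: $N$ versus mean field game. \emph{SIAM J. Control Optim.}, 57:659--692, 2019. arXiv:1803.02925.

\bibitem{Har} J.~M. Harrison. \emph{Brownian Motion and Stochastic Flow Systems}. Wiley, 1985.

\bibitem{KW} W.~Kang and R.~J. Williams. An invariance principle for semimartingale reflecting Brownian motions in domains with piecewise smooth boundaries. \emph{Ann. Appl. Probab.}, 17:741--779, 2007.

\bibitem{K83} I.~Karatzas. A class of singular stochastic control problems. \emph{Adv. in Appl. Probab.}, 15:225--254, 1983.

\bibitem{KS} I.~Karatzas and S.~E. Shreve. Equivalent models for finite-fuel stochastic control. \emph{Stochastics}, 18:245--276, 1986.

\bibitem{Ken} D.~P. Kennedy. Some martingales related to cumulative sum tests and single-server queues. \emph{Stochastic Process. Appl.}, 4:261--269, 1976.

\end{thebibliography}

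\end{document}
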